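# Closest Couplings of Dirichlet Measures and the Role of Their Total Mass

Claude

*Autonomous unpublished manuscript*

AMS Classification Numbers: 60G57, 60B10, 62F15.

KEY WORDS: Dirichlet measures, optimal coupling, Hellinger distance, sensitivity of Bayes estimates.

**1. Introduction.** Sethuraman and Tiwari [16] proved their convergence theorems for Dirichlet measures by placing the random measures on one probability space, where they converge in total variation. They noted that this is more than weak convergence requires. How close can two Dirichlet random measures be brought by the best possible coupling?

We study this question for mean squared Hellinger distance on a standard Borel space. Suppose the two parameters have the same total mass $m>0$. We show that the least mean squared distance is at most

$$C(m)=m\,\frac{\pi^2/6-\psi'(m)}{m-1},\qquad C(1)=2\zeta(3), \tag{1.1}$$

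times the squared Hellinger distance between the normalized parameters, and that this constant cannot be improved. Here $\psi'$ is the trigamma function. The constant decreases from $\infty$ to $\pi^2/6$, so in this sense the priors of small mass depend most strongly on the prior guess.

Behind this result is an exact formula for the leading term of the cost of a small, Hellinger differentiable change in any non-zero parameter. For two arbitrary parameters we find the cost up to universal factors. For bounded masses we do the same in total variation, with factors depending on the bound. Finally we obtain the sharp bound on the local sensitivity of Bayes estimates of polynomial functionals with bounded kernels.

**2. The distance between two Dirichlet measures.** Let $(X,\mathcal A)$ be a standard Borel space with at least two points. For a non-zero finite measure $\alpha$, let $\bar\alpha=\alpha/\alpha(X)$ and let $D_\alpha$ be the Dirichlet measure of Ferguson [4]. By [16] and Sethuraman [15], $D_\alpha$ is the law of

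$$\sum_j \omega_j\delta_{Y_j}, \tag{2.1}$$

where the $Y_j$ are i.i.d. with law $\bar\alpha$, and the weights are independent of them and have a law depending only on $\alpha(X)$. In Section 4 we also allow a parameter of mass zero with a specified $\bar\alpha$. Then $D_\alpha$ means the law of $\delta_{Y_1}$, the limit found in Theorem 3.3 of [16].

For finite measures put $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures put $T(P,Q)=\sup_A|P(A)-Q(A)|$, so that $H^2/2\le T\le H$. Define

$$W(\alpha,\beta)^2=\inf E\,H^2(P,Q),\qquad W_T(\alpha,\beta)^2=\inf E\,T^2(P,Q),$$

where the infima are over all couplings of $P\sim D_\alpha$ and $Q\sim D_\beta$. Clearly $W_T\le W$. Since $H^2$ is jointly convex,

$$W(\alpha,\beta)\ge H(\bar\alpha,\bar\beta). \tag{2.2}$$

Transport distances between Dirichlet measures have been studied mainly for costs adapted to weak convergence. Nguyen [11] showed that if $H$ is replaced by a Wasserstein distance, then for equal masses the analogue of (2.2) is an equality. The common mass thus plays no part. Catalano and Lavenant [3] bounded distances between gamma random measures of different masses for the bounded Lipschitz cost.

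We use several known ideas. The local cost of quadratic transport is a negative Sobolev norm of the score (Otto [12], Ambrosio, Gigli and Savaré [1]), which Li and Zhao [10] call the Wasserstein information. Hellinger geometry is the geometry of the Fleming–Viot operator (Schied [14]). The orthogonal expansions that diagonalize this operator are treated by Griffiths [6], Peccati [13], and Last and Picker [9]. Distinct non-atomic parameters give mutually singular Dirichlet measures (Korwar and Hollander [8]), so in general there is no score function. We compute the norm of the score on finite partitions, and find that it has an explicit finite limit.

Identify $X$ with a Borel subset of $\{0,1\}^{\mathbb N}$, and let $\pi_\ell$ be the partition given by the first $\ell$ coordinates. Write $\mu^\ell$ for the vector of masses that $\mu$ gives to its cells.

LEMMA 2.1. *We have $W(\alpha^\ell,\beta^\ell)\uparrow W(\alpha,\beta)$ and $W_T(\alpha^\ell,\beta^\ell)\le W_T(\alpha,\beta)$.*

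PROOF. Merging cells does not increase $H$ or $T$, which gives the monotonicity and the inequalities. By martingale convergence, $H(P^\ell,Q^\ell)\uparrow H(P,Q)$.

Extend an optimal coupling at level $\ell$ by drawing $P$ and $Q$ from their conditional laws given $P^\ell$ and $Q^\ell$. The probability measures on $\{0,1\}^{\mathbb N}$ form a compact space, so a subsequence of these couplings converges weakly to a coupling of $D_\alpha$ and $D_\beta$. Each $H^2(P^j,Q^j)$ is a continuous function of $(P,Q)$. Its mean under the limit is therefore at most $\sup_\ell W(\alpha^\ell,\beta^\ell)^2$. Let $j\to\infty$. □

When $X=\{1,\dots,d\}$, we write $P=(p_1,\dots,p_d)$. Then $W$ is the usual quadratic Wasserstein distance between the laws of $z=(\sqrt{p_1},\dots,\sqrt{p_d})$. By the lemma, $W$ satisfies the triangle inequality on every $X$. On a finite $X$, both $W$ and $W_T$ are continuous in the masses and normalized parameters, including at mass zero and at vanishing coordinates, because the Dirichlet moments are.

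**3. Sharp bounds for the distance.** In this section all parameters are non-zero and $m=\alpha(X)$. Write $(x)_k=x(x+1)\cdots(x+k-1)$. For $k\ge1$ and $0\le y\le m$ put

$$c_k=\frac{2k+m-1}{k^2(k+m-1)^2}=\frac1{k^2(k+m-1)}+\frac1{k(k+m-1)^2}, \tag{3.1}$$

$$r_k=\frac{(k-1)!}{(m)_k},\qquad q_k(y)=r_k\left[\frac{(m-y)_k}{(y+1)_{k-1}}-(-1)^ky\right].$$

For $h\in L^2(\alpha)$ and $0\le k\le\infty$ define

$$G_k(\alpha,h)=\sum_{j=1}^k c_j\left[\int h(x)^2q_j(\alpha\{x\})\,\alpha(dx)+(-1)^jr_j\Big(\int h\,d\alpha\Big)^2\right]. \tag{3.2}$$

Put $B_k(m)=\sum_{j\le k}c_j$. We omit the subscript of $G$ and $B$ when $k=\infty$. Since $(m-1)c_k=k^{-2}-(k+m-1)^{-2}$, the constant in (1.1) is $C(m)=mB(m)$.

LEMMA 3.1. *The quadratic form $G_k(\alpha,\cdot)$ is bounded on $L^2(\alpha)$, and*

$$G_k(\alpha,h)\le B_k(m)\int h^2d\alpha. \tag{3.3}$$

*Equality holds if $\int h\,d\alpha=0$ and $h$ vanishes at the atoms of $\alpha$. If $h^\ell$ is the conditional mean of $h$ given $\pi_\ell$ under $\bar\alpha$, then $G_k(\alpha^\ell,h^\ell)\to G_k(\alpha,h)$.*

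PROOF. We have $q_j(0)=1$ and $r_j\le1/m$. Also

$$r_j\frac{(m-y)_j}{(y+1)_{j-1}}=\frac{(j-1)!}{(y+1)_{j-1}}\,\frac{(m-y)_j}{(m)_j}\le\frac{m-y}m .$$

Hence $|q_j|\le1$, and the $j$th term of (3.2) is at most $2c_j\int h^2d\alpha$ in absolute value. The numbers $c_jr_j$ decrease, so $\sum_{j\le k}(-1)^jc_jr_j\le0$. This gives (3.3) and the case of equality.

Finally, $h^\ell\to h$ in $L^2(\alpha)$, and the mass of the cell containing $x$ decreases to $\alpha\{x\}$. Dominated convergence gives the last assertion. □

For the next two lemmas let $X=\{1,\dots,d\}$ with $d\ge2$, and let every $\alpha_i$ be positive. (For $d=1$, both $W$ and $G_k$ vanish.) Put

$$\mathcal E(u,F)=E\Big[\sum_i p_i\,\partial_iu\,\partial_iF-\Big(\sum_ip_i\partial_iu\Big)\Big(\sum_ip_i\partial_iF\Big)\Big],$$

$$L=\sum_{i,j}p_i(\delta_{ij}-p_j)\partial_i\partial_j+\sum_i(\alpha_i-mp_i)\partial_i .$$

The standard integration by parts formula for the Dirichlet distribution (see [9]) is

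$$\mathcal E(u,F)=-E(F\,Lu), \tag{3.4}$$

for polynomials $u$ and functions $F$ smooth on the closed simplex. Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ orthogonal to those of lower degree. Let $\lambda_k=k(k+m-1)$. The operator $L+\lambda_k$ lowers the degree of a polynomial of degree $k$, and $L$ is symmetric. Hence $L=-\lambda_k$ on $\mathcal V_k$.

If each $\alpha_i$ changes at the rate $h_i\alpha_i$, then for bounded $F$,

$$\frac d{dt}EF=E(sF),\qquad s=\sum_ih_i\alpha_i(\log p_i-E\log p_i). \tag{3.5}$$

Let $s_k$ be the projection of $s$ on $\mathcal V_k$, and let $u_k=\sum_{j=1}^ks_j/\lambda_j$. Thus $-Lu_k=\sum_{j\le k}s_j$, which converges to $s$ in $L^2$.

LEMMA 3.2. *We have $Es_k^2=\lambda_k(G_k-G_{k-1})$. Consequently*

$$\mathcal E(u_k,u_k)=E(su_k)=G_k(\alpha,h).$$

PROOF. Fix $k$ and put $\kappa=(k+m-1)_k$. Let $J_i$ be the monic Jacobi polynomial of degree $k$ in $p_i$ for the law Beta$(\alpha_i,m-\alpha_i)$. It satisfies $LJ_i=-\lambda_kJ_i$, so it lies in $\mathcal V_k$. Since this holds in every degree, the projection of $\log p_i$ on $\mathcal V_k$ is a multiple $\gamma_iJ_i$.

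Rodrigues' formula and $k$ integrations by parts give

$$E[f(p_i)J_i]=\kappa^{-1}E[f^{(k)}(p_i)\,p_i^k(1-p_i)^k]$$

for polynomial $f$. This also holds for $f=\log$, since the boundary terms at zero are $O(p_i^{\alpha_i}|\log p_i|)$. Therefore

$$E(J_i\log p_i)=\frac{(-1)^{k-1}r_k(m-\alpha_i)_k}{\kappa},\qquad EJ_i^2=\frac{k!\,(\alpha_i)_k(m-\alpha_i)_k}{\kappa\,(m)_{2k}},$$

and

$$\gamma_i=\frac{(-1)^{k-1}r_k(m)_{2k}}{k!\,(\alpha_i)_k}.$$

Since $r_k(m)_{2k}/(k!\,\kappa)=\lambda_kc_k$, we obtain

$$E(\gamma_iJ_i)^2=\lambda_kc_kr_k\frac{(m-\alpha_i)_k}{(\alpha_i)_k}. \tag{3.6}$$

For $j\ne i$, the ratio $p_j/(1-p_i)$ is independent of $p_i$ and has $k$th moment $(\alpha_j)_k/(m-\alpha_i)_k$. Thus $E(J_j\mid p_i)$ is a polynomial of degree $k$ whose leading coefficient is $(-1)^k$ times this moment. It follows that

$$E(\gamma_iJ_i\,\gamma_jJ_j)=\gamma_j\frac{(-1)^k(\alpha_j)_k}{(m-\alpha_i)_k}E(J_i\log p_i)=(-1)^k\lambda_kc_kr_k. \tag{3.7}$$

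The right side depends on the parameter only through $m$. Expand the square of $s_k=\sum_ih_i\alpha_i\gamma_iJ_i$ and use (3.6) and (3.7). The result is $\lambda_k$ times the $k$th term of (3.2). □

Let $\rho(P,Q)=\arccos\int\sqrt{dP\,dQ}$. Then $H^2=2-2\cos\rho\le\rho^2$.

LEMMA 3.3. *Let $\alpha_t$, $0\le t\le1$, be a continuously differentiable path in $(0,\infty)^d$, and let $h_t=\dot\alpha_t/\alpha_t$. There is a coupling of $D_{\alpha_0}$ and $D_{\alpha_1}$ with*

$$(E\rho^2)^{1/2}\le\frac12\int_0^1G(\alpha_t,h_t)^{1/2}\,dt .$$

*In particular the right side bounds $W(\alpha_0,\alpha_1)$.*

PROOF. Let $\mu_t$ be the law of $z=\sqrt p$ under $D_{\alpha_t}$. For each $t$ define a vector field $v_k$ by

$$v_{k,i}(z)=\tfrac12z_i\Big(\partial_iu_k-\sum_jp_j\partial_ju_k\Big). \tag{3.8}$$

It is jointly continuous in $(t,z)$. By Lemma 3.2, $E|v_k-v_j|^2=(G_k-G_j)/4$ for $j<k$. Hence $v_k$ converges in $L^2(dt\,\mu_t(dz))$ to a Borel field $v$, with $E|v|^2=G(\alpha_t,h_t)/4$ for almost every $t$.

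Let $\varphi$ be smooth on $\mathbb R^d$. Apply (3.4) to $F=\varphi(\sqrt{p_1+\epsilon},\dots,\sqrt{p_d+\epsilon})$ and let $\epsilon\downarrow0$. Bounded convergence gives

$$E(\nabla\varphi\cdot v_k)=E\Big(\varphi\sum_{j\le k}s_j\Big).$$

Letting $k\to\infty$ and using (3.5), we see that $\partial_t\mu_t+\operatorname{div}(v\mu_t)=0$ in the sense of distributions.

We now use the superposition principle ([1], Theorem 8.2.1). It says that if a weakly continuous family of probability measures on $\mathbb R^d$ solves this equation with $\iint|v|^2d\mu_t\,dt<\infty$, then there is a random absolutely continuous path with $Z_t\sim\mu_t$ and $\dot Z_t=v(t,Z_t)$ for almost every $t$. Here the path stays on the unit sphere, so the angle between $Z_0$ and $Z_1$ is at most $\int_0^1|v(t,Z_t)|\,dt$. Minkowski's inequality completes the proof. □

When only $\alpha_i$ varies, the field $v$ moves $p_i$ and rescales the other coordinates in proportion. Jankowiak and Obermeyer [7] obtained such a field from stick-breaking, in order to differentiate Dirichlet samples. The next theorem shows that $v$ is optimal in Hellinger distance, and gives the cost on every $X$.

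THEOREM 3.4. *Let $\alpha\ne0$ and $h\in L^2(\alpha)$. Let $\alpha_t$ be finite measures with $H(\alpha_t,(1+th/2)^2\alpha)=o(t)$ as $t\to0$. Then*

$$W(\alpha,\alpha_t)^2=\tfrac14t^2G(\alpha,h)+o(t^2).$$

PROOF. First let $h$ be bounded and $\alpha_t=(1+th)\alpha$. We may take $t>0$. Apply Lemma 3.3 to the cells of $\pi_\ell$ of positive mass, and let $\ell\to\infty$. Lemmas 2.1 and 3.1 give

$$W(\alpha,\alpha_t)\le\frac12\int_0^tG\Big(\alpha_x,\frac h{1+xh}\Big)^{1/2}dx=\frac t2\,G(\alpha,h)^{1/2}+o(t).$$

The last step is dominated convergence in (3.2).

For the lower bound fix $\ell$ and a finite $k$, and work on the cells of $\pi_\ell$. Write $w=W(\alpha^\ell,\alpha_t^\ell)$, which is $O(t)$, and let $(Z,Z')$ be an optimal coupling of the square roots. The gradient along the sphere of $\varphi(z)=u_k(z_1^2,\dots,z_d^2)$ is $4v_k$. Since $Z\cdot(Z'-Z)=-|Z'-Z|^2/2$, Taylor's formula gives

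$$\varphi(Z')-\varphi(Z)=4v_k(Z)\cdot(Z'-Z)+O(|Z'-Z|^2).$$

Take means, and use (3.5), Lemma 3.2 and the Cauchy–Schwarz inequality. We get

$$t\,G_k(\alpha^\ell,h^\ell)\le2\,G_k(\alpha^\ell,h^\ell)^{1/2}\,w+o(t).$$

Thus $\liminf W(\alpha,\alpha_t)/t\ge\frac12G_k(\alpha^\ell,h^\ell)^{1/2}$. Let $k\to\infty$ and then $\ell\to\infty$.

To treat the general case, we note that

$$W(\beta,\beta')\le B(m/4)^{1/2}H(\beta,\beta')\quad\text{if }\beta(X),\beta'(X)\ge m/2. \tag{3.9}$$

By Lemma 2.1 and continuity, it suffices to check this for positive vectors. Along the path $\sqrt{\beta_t}=(1-t)\sqrt\beta+t\sqrt{\beta'}$ the mass is at least $m/4$, and $\int(\dot\beta_t/\beta_t)^2d\beta_t=4H^2(\beta,\beta')$. Since $B$ is decreasing, (3.9) follows from (3.3) and Lemma 3.3.

For any bounded $h'$ we have

$$H(\alpha_t,(1+th')\alpha)\le\tfrac12|t|\,\|h-h'\|_{L^2(\alpha)}+o(t).$$

Apply (3.9), the triangle inequality and the case already proved, and let $h'\to h$. □

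For example, if $\alpha$ is a non-atomic probability measure, then

$$W(\alpha,(1+t)\alpha)^2\sim\frac{t^2}4\Big(2\zeta(3)-\frac{7\pi^4}{360}\Big).$$

THEOREM 3.5. *If $\alpha(X)=\beta(X)=m>0$, then*

$$W(\alpha,\beta)^2\le C(m)\,H^2(\bar\alpha,\bar\beta). \tag{3.10}$$

*For every $m$ and every $X$ with at least two points, $C(m)$ is the smallest possible constant. It decreases strictly from $\infty$ to $\pi^2/6$ as $m$ goes from $0$ to $\infty$.*

PROOF. For (3.10) we may assume that $X$ is finite and all coordinates are positive. Join $\sqrt{\bar\alpha}$ to $\sqrt{\bar\beta}$ by the great circle arc $z_t$ of constant speed $\rho_0=\rho(\bar\alpha,\bar\beta)$, and put $\alpha_t=mz_t^2$. Then $\int h_t^2d\alpha_t=4m\rho_0^2$. By (3.3) and Lemma 3.3, some coupling has $E\rho^2\le C(m)\rho_0^2$.

The function $f(x)=2-2\cos(\min(\sqrt x,\pi))$ is concave and non-decreasing, and $f(0)=0$. Also $C(m)\ge mc_1=1+1/m$. Hence

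$$EH^2=Ef(\rho^2)\le f(C(m)\rho_0^2)\le C(m)f(\rho_0^2),$$

which is (3.10).

For sharpness, let $\alpha$ put masses $y$ and $m-y$ on two points, and let $h$ take the values $1/y$ and $-1/(m-y)$ there. Then $\alpha_t=(1+th)\alpha$ has mass $m$. By Theorem 3.4,

$$\lim_{t\to0}\frac{W(\alpha,\alpha_t)^2}{H^2(\bar\alpha,\bar\alpha_t)}=\frac{m\,G(\alpha,h)}{\int h^2d\alpha}=\sum_kc_k\big[(m-y)q_k(y)+y\,q_k(m-y)\big].$$

This tends to $C(m)$ as $y\to0$.

Finally, (3.1) gives $c_k=\int_0^1y^{m-2}\int_0^yx^{k-1}\log(1/x)\,dx\,dy$. Summing over $k$,

$$C(m)=\int_0^1A(u^{1/m})\,du,\qquad A(y)=\frac1y\int_0^y\frac{\log(1/x)}{1-x}\,dx .$$

The integrand defining $A$ is strictly decreasing, and hence so is $A$. Moreover $A(0+)=\infty$ and $A(1)=\pi^2/6$. This proves the last assertion. □

If $\alpha$ is non-atomic, Lemma 3.1 and Theorem 3.4 show that (3.10) is asymptotically an equality in every direction $h\neq0$ with $\int h\,d\alpha=0$. The coupling of [16] keeps the weights in (2.1) and changes some of the $Y_j$. In this case its cost is at least $2T(\bar\alpha,\bar\alpha_t)$, which has order $|t|$, whereas the optimal cost has order $t^2$.

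**4. Rates of convergence of Dirichlet measures.** We now compare two arbitrary parameters. The lower bounds rest on the following lemma.

LEMMA 4.1. *Let $0<m\le M$ and $0<a,b<1$. Let $U\sim\mathrm{Beta}(ma,m(1-a))$ and $V\sim\mathrm{Beta}(Mb,M(1-b))$ be coupled in any way.*

*(i) If $M\le M_0$, there is $c>0$ depending only on $M_0$ such that*

$$E(U-V)^2\ge c\left[\frac{(a-b)^2}{|a-b|+M(a+b)}+a(1-a)^2\frac{(M-m)^2}M\right].$$

*(ii) If $a=b$, then*

$$E(\sqrt U-\sqrt V)^2\ge\frac1{80}\Big(\frac{M-m}{1+M}\Big)^2\frac{a(1-a)}{1+ma}.$$

PROOF. (i) Let $K$ denote constants depending only on $M_0$. Put $w^2=E(U-V)^2$ and $R=w^2+w\sqrt{Ma}$. Since $|a-b|\le w$,

$$Mb\,|a-b|\le M(a+w)w\le KR. \tag{4.1}$$

For each of the fixed polynomials $F$ used below, Taylor's formula gives

$$|EF(V)-EF(U)|\le w\,(EF'(U)^2)^{1/2}+Kw^2.$$

We have $EU^2(1-U)^2\le Ma$ and $EU^2\le a$. Therefore

$$|EF(V)-EF(U)|\le KR\quad\text{if }F'(0)=F'(1)=0, \tag{4.2}$$

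$$M\,|EF(V)-EF(U)|\le KR\quad\text{if }F'(0)=0. \tag{4.3}$$

Take $j=2$ if $M\le1$ and $j=1$ otherwise, and put $\theta(x,y)=(x(1-y))_j/(x+2)_j$. Then $EU^2(1-U)^j=\theta(m,a)EU^2$, and similarly for $V$. Hence

$$[\theta(M,b)-\theta(m,a)]EV^2=[EV^2(1-V)^j-EU^2(1-U)^j]-\theta(m,a)[EV^2-EU^2].$$

Since $\theta(m,a)\le M$, the right side is at most $KR$ in absolute value, by (4.2) and (4.3).

Now $b/(1+M_0)\le EV^2\le b$ and $|\partial_y\theta(m,y)|\le M$. Also $\partial_x\theta(x,b)\ge(1-b)/K$ for $x\le M$. For $j=1$ this is immediate. For $j=2$, $\theta$ is $(1-b)x/[(x+2)(x+3)]$ plus an increasing function of $x$, and the first term has derivative at least $5(1-b)/144$ on $[0,1]$. With (4.1), these facts give

$$b(1-b)(M-m)\le KR. \tag{4.4}$$

Next, $E(3U^2-2U^3)=e(m,a)$, where

$$e(x,y)=y+\frac{x^2}{(x+1)(x+2)}\,y(1-y)(2y-1).$$

For $x\le M_0$ we have $\partial_ye\ge1/K$ and $|\partial_xe|\le Ky(1-y)$. By (4.2), $|e(M,b)-e(m,a)|\le KR$. Together with (4.4), this gives $|a-b|\le KR$. Using (4.4) again, $a(1-a)(M-m)\le KR$.

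An inequality $0\le y\le KR$ implies $w^2\ge c\,y^2/(y+Ma)$. Apply this to $y=|a-b|$ and to $y=a(1-a)(M-m)$, noting that the latter is at most $Ma$.

(ii) The difference of the variances is

$$\frac{a(1-a)(M-m)}{(1+m)(1+M)}=E\big[(\sqrt U-\sqrt V)\,\xi\big],\qquad\xi=(\sqrt U+\sqrt V)(U+V-2a).$$

The function $\chi(u)=(u+2a)(u-a)^2$ is convex on $[0,1]$. Hence

$$\xi^2\le16\chi\big((U+V)/2\big)\le8\chi(U)+8\chi(V).$$

The Beta moments give

$$E\chi(U)=\frac{a(1-a)}{1+m}\Big[\frac{2(1-2a)}{2+m}+3a\Big]\le\frac{a(1-a)}{1+m}\Big[\frac2{1+m}+3a\Big].$$

The last expression decreases in $m$, so it also bounds $E\chi(V)$. Thus $E\xi^2\le80\,a(1-a)(1+ma)/(1+m)^2$. The Cauchy–Schwarz inequality gives (ii). □

THEOREM 4.2. *Let $\alpha$ and $\beta$ have masses $0\le m\le M$, with $M>0$, and put $\tau=M/(1+M)$. Let $a$ and $b$ be densities of $\bar\alpha$ and $\bar\beta$ with respect to a measure $\nu$. With $0/0=0$, define*

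$$\Delta=\int\frac{(a-b)^2}{|a-b|+\tau(a+b)}\,d\nu,\qquad N=\int\frac{1-\bar\alpha\{x\}}{1+m\bar\alpha\{x\}}\,\bar\alpha(dx),\qquad\Lambda=\frac{(M-m)^2}{M(1+M)}\,N .$$

*There are universal constants $c,K>0$ such that*

$$c(\Delta+\Lambda)\le W(\alpha,\beta)^2\le K(\Delta+\Lambda). \tag{4.5}$$

*If $M\le M_0$, then (4.5) also holds for $W_T$, with $c$ depending only on $M_0$.*

PROOF. The values of $\Delta$ and $N$ on $\pi_\ell$ converge to their values on $X$. For $\Delta$ this is bounded martingale convergence with $\nu=\bar\alpha+\bar\beta$, and for $N$ it is bounded convergence. By Lemma 2.1, continuity and $W_T\le W$, we may assume that $X$ is finite and that $m$ and all $a_i,b_i$ are positive.

We pass from $\alpha=ma$ to $\beta=Mb$ through $Ma$. For $k\ge2$ and any mass $x$, (3.1) gives $c_k\le3/[k^2(1+x)]$. Therefore

$$\sum_{k\ge2}c_k\le\frac2{1+x},\qquad C(M)\le\frac3\tau. \tag{4.6}$$

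*Changing the normalized parameter.* Let $e_i=b_i$ if $|a_i-b_i|\le\tau(a_i+b_i)$, and $e_i=a_i$ otherwise. Then $H^2(a,e)\le2\tau\Delta$ and $\sum|e_i-b_i|\le2\Delta$. Normalizing $e$ at most doubles $H(a,e)$ and $\sum|e_i-b_i|$. Theorem 3.5 and (4.6) give $W(Ma,M\bar e)^2\le24\Delta$.

To couple $D_{M\bar e}$ and $D_{Mb}$, follow [16]: use common weights in (2.1), and couple each pair of locations maximally. This gives $W(M\bar e,Mb)^2\le\sum|\bar e_i-b_i|\le4\Delta$. Hence

$$W(Ma,Mb)\le7\sqrt\Delta. \tag{4.7}$$

*Changing the mass.* Let $m\le x\le M$ and $y_i=xa_i$. With $c_k$ and $r_k$ evaluated at mass $x$, (3.2) becomes

$$G(xa,1)=\sum_kc_k\sum_iy_i(x-y_i)\left[r_k\frac{(x-y_i+1)_{k-1}}{(y_i+1)_{k-1}}+(-1)^kr_k\right].$$

The term $k=1$ vanishes. For $k\ge2$, each of the two terms in brackets is at most $1/[x(1+y_i)]$. By (4.6), $G(xa,1)\le4xN/(1+x)$. Lemma 3.3 now yields

$$W(ma,Ma)\le\sqrt N\int_m^M\frac{dx}{\sqrt{x(1+x)}} .$$

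If $M\le1$ or $m\ge M/2$, the square of the right side is at most $8\Lambda$.

In the remaining case $\Lambda\ge N/8$. Under $D_{xa}$,

$$E(\sqrt{p_i}-\sqrt{a_i})^2\le\min\Big(E|p_i-a_i|,\frac{\operatorname{Var}p_i}{a_i}\Big)\le(1-a_i)\min\Big(2a_i,\frac1{1+x}\Big)\le\frac{3a_i(1-a_i)}{1+xa_i}.$$

So $EH^2(P,a)\le3N$ for both $x=m$ and $x=M$, and $W(ma,Ma)^2\le12N\le96\Lambda$. With (4.7), this proves the upper bound.

*Lower bound for $M\le M_0$.* We have $4T^2(P,Q)\ge\sum_i(P\{i\}-Q\{i\})^2$. Apply Lemma 4.1(i) to each coordinate, and use $M\le(1+M_0)\tau$. It remains to note that

$$N\le\sum a_i(1-a_i)\le6\sum a_i(1-a_i)^2.$$

Indeed, the terms with $a_i\le\frac12$ contribute at most twice the last sum. If some $a_j>\frac12$, its term is at most $\sum_{i\ne j}a_i$, which is at most four times that sum. This proves the bound for $W_T$. Taking $M_0=1$ proves the bound for $W$ when $M\le1$.

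*Lower bound for $M>1$.* Here $\tau>\frac12$, so (2.2) gives $\Delta\le4H^2(a,b)\le4W(\alpha,\beta)^2$. By (4.7) and the triangle inequality, $W(ma,Ma)\le15\,W(\alpha,\beta)$. Summing Lemma 4.1(ii) over the coordinates gives $W(ma,Ma)^2\ge\Lambda/160$. □

This theorem supplies the rates, and the converses, for the coupling assertions in the proofs of Theorems 3.2 and 3.3 of [16]. Consider any two sequences of parameters, with each pair labelled as in Theorem 4.2. Since $\frac12H^2(\bar\alpha,\bar\beta)\le\Delta\le2T(\bar\alpha,\bar\beta)$, they admit couplings with $T(P_r,Q_r)\to0$ in probability if and only if $T(\bar\alpha_r,\bar\beta_r)\to0$ and $\Lambda_r\to0$.

The term $\Delta$ also gives the mass an interpretation. For $M\ge1$ it is comparable to $H^2(\bar\alpha,\bar\beta)$, and as $M\to0$ it increases to $2T(\bar\alpha,\bar\beta)$. A relative change in the prior density has quadratic cost when it is smaller than $\tau$, and linear cost when it is larger.

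**5. Sensitivity of Bayes estimates.** Let $g$ be a bounded, measurable, symmetric function on $X^k$. Put

$$\phi_g(P)=\int g\,dP^k,\qquad\sigma_g^2(P)=k^2\operatorname{Var}_P\Big(\int g(\cdot,x_2,\dots,x_k)\,dP^{k-1}\Big).$$

Thus $\sigma_g^2(P)$ is the asymptotic variance of the U-statistic for $\phi_g(P)$.

Fix a sample of size $n\ge0$ with empirical distribution $F_n$, where $nF_n=0$ if $n=0$. Under the prior $D_\alpha$ the posterior is $D_{\alpha^*}$, with $\alpha^*=\alpha+nF_n$. The Bayes estimate under squared error loss is $\hat\phi^n_{g,\alpha}=E_{\alpha^*}\phi_g(P)$.

THEOREM 5.1. *Let $\alpha(X)=m>0$, let $h$ be bounded and measurable, and put $\alpha_t=(1+th)\alpha$ and $h^*=h\,d\alpha/d\alpha^*$. The smallest $K\ge0$ such that*

$$\Big(\frac d{dt}\hat\phi^n_{g,\alpha_t}\Big|_{t=0}\Big)^2\le K\,E_{\alpha^*}\sigma_g^2(P) \tag{5.1}$$

*holds for all bounded, measurable, symmetric $g$ on $X^k$ is $G_k(\alpha^*,h^*)$. Moreover*

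$$G_k(\alpha^*,h^*)\le m\,B_k(m+n)\int h^2d\bar\alpha, \tag{5.2}$$

*with equality if $\alpha$ is non-atomic and $\int h\,d\alpha=0$.*

PROOF. We have $\int(h^*)^2d\alpha^*\le\int h^2d\alpha$. If $\alpha$ is non-atomic, then $h^*$ vanishes at the observations and equals $h$ elsewhere. So (5.2) and its case of equality follow from Lemma 3.1. Since $\alpha_t+nF_n=(1+th^*)\alpha^*$, it suffices to prove the first assertion for $n=0$.

On a finite $X$, the functions $\phi_g$ are exactly the polynomials of degree at most $k$ on the simplex, and $E\sigma_g^2=\mathcal E(\phi_g,\phi_g)$. By (3.4) and (3.5), the derivative in (5.1) is $E(s\phi_g)=\mathcal E(u_k,\phi_g)$. The Cauchy–Schwarz inequality and Lemma 3.2 give (5.1) with $K=G_k$, and equality holds for $\phi_g=u_k$.

For general $X$ we have $\hat\phi^0_{g,\alpha_t}=\int g\,d\mu_t$, where by Blackwell and MacQueen [2],

$$\mu_t=\frac{\alpha_t(dx_1)\,(\alpha_t+\delta_{x_1})(dx_2)\cdots(\alpha_t+\delta_{x_1}+\dots+\delta_{x_{k-1}})(dx_k)}{(\alpha_t(X))_k}.$$

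The estimate is thus a rational function of $t$. If $\epsilon=|t|\sup|h|<1$, then $d\mu_t/d\mu_0$ lies between $(\frac{1-\epsilon}{1+\epsilon})^k$ and its reciprocal. So the derivative at zero is at most $2k\sup|h|\int|g|\,d\mu_0$ in absolute value. Also $E\sigma_g^2\le k^2\int g^2d\mu_0$. Both sides of (5.1) are therefore continuous in $g\in L^2(\mu_0)$.

The symmetric kernels that are constant on products of cells of some $\pi_\ell$ are dense among the symmetric kernels. For those at level $\ell$, the best constant is $G_k(\alpha^\ell,h^\ell)$. It increases with $\ell$ because the classes do, and by Lemma 3.1 its limit is $G_k(\alpha,h)$. □

Derivatives of posterior summaries with respect to stick-breaking priors have been computed for mixture models by Giordano, Liu, Jordan and Broderick [5]. Theorem 5.1 gives the exact worst case for the estimates of Section 4 of [16], among bounded kernels. The extremal kernels may depend on $\alpha$, $h$ and the sample.

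Suppose that $\alpha$ is non-atomic, $\int h\,d\bar\alpha=0$ and $\int h^2d\bar\alpha=1$. If the prior were literally $m$ extra observations, one would estimate $\phi_g(P)$ by $\phi_g(P^*)$, where $P^*=\alpha^*/(m+n)$. With $\sigma_g^2(P^*)$ on the right of (5.1), the Cauchy–Schwarz inequality shows that the best constant would then be $m/(m+n)$ in every degree. For the Bayes estimate the best constant is $mB_k(m+n)$. The ratio of the two tends to $1+\frac14+\dots+\frac1{k^2}$ as $n\to\infty$. Over all degrees the best constant is exactly

$$\frac m{m+n}\,C(m+n).$$

For $n\ge1$ this increases with $m$ and tends to zero as $m\to0$, as the sample size interpretation suggests. For $n=0$ it decreases with $m$ and tends to infinity as $m\to0$. The one formula thus measures both sides of the contrast found in [16]: as the mass vanishes, the Bayes estimates from a non-empty sample cease to depend on $\bar\alpha$, while the prior becomes most sensitive to it.
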